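# Exact Rates for Symmetric Approximations of Random Dirichlet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite vector of Dirichlet process means is the weak limit of averages of $m$ independent copies of a vector $Y$, taken with symmetric Dirichlet weights, provided that $L=\log(1+|Y|)$ has finite mean. We show that this condition alone gives convergence in total variation, and we find the error to first order when the strength $a$ and the law of $Y$ are fixed. If $\mathrm EL^2=\infty$, the error is asymptotic to $m\mathrm E(e^{-aL/m}-1+aL/m)$. If $\mathrm EL^2<\infty$, it is asymptotic to a positive multiple of $1/m$, unless every linear form in $Y$ is Cauchy or constant, in which case it is zero. An expansion in total variation to order $m^{-K}$ exists if and only if $\mathrm EL^{K+1}<\infty$. For nonconstant $Y$ with finite second moment, the error has order $a/m$ uniformly in $1\le a\le m$.

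**AMS Mathematics Subject Classifications:** 60F05, 60G57, 62E17, 62F15.

**Key words:** asymptotic expansion, Cauchy distribution, Dirichlet process, random mean, Stieltjes transform, total variation.

## 1. Introduction and Summary

The Dirichlet process of Ferguson (1973) has infinitely many atoms, and in computations it is often replaced by a finite random measure. A standard choice, going back to Kingman (1975), puts symmetric Dirichlet weights on $m$ independent points. This article determines what that replacement costs when the quantities of interest are means.

Let $P\sim\mathrm{Dir}(aP_0)$ on a space $\Omega$, with $a>0$, and let $g:\Omega\to\mathbb R^d$ be measurable. Write $Q_0$ for the law of $Y=g(\xi)$, where $\xi\sim P_0$, and put $L=\log(1+|Y|)$. We compare

$$\theta=\int g\,\mathrm dP\qquad\text{and}\qquad\theta_m=\sum_{j=1}^m\beta_jY_j,\tag{1.1}$$

where the $Y_j$ are independent copies of $Y$ and $(\beta_1,\dots,\beta_m)$ is an independent Dirichlet$(a/m,\dots,a/m)$ vector.

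The mean $\theta$ exists precisely when $\mathrm EL<\infty$ (Feigin and Tweedie, 1989), and its law is determined by the identity of Cifarelli and Regazzini (1990). See Pitman (2018) for a survey and Dolera and Favaro (2026) for recent identities of this type. Weak convergence of the finite approximation was studied by Ishwaran and Zarepour (2002), who covered integrable $g$, and by Muliere and Secchi (2003). Theorem 1 of Hjort and Ongaro (2005), the result closest to ours, gives the existence criterion, a joint transform identity, and $\theta_m\to_d\theta$ whenever $\mathrm EL<\infty$. It gives no rate.

The quantitative results that we know of measure other things. Catalano and Lavenant (2024) give polynomial upper bounds for this approximation in Wasserstein-type distances. Nguyen et al. (2024) bound the total variation error in the marginal law of a finite sample. Gan and Ross (2021) develop Stein's method for the Dirichlet process, with smooth or polynomial test functions on a compact space. Guglielmi and Tweedie (2001) obtain total variation rates for a different approximation to $\theta$, by a Markov chain. We know of no earlier determination of the total variation error of $\theta_m$.

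The article is arranged as follows. Section 2 strengthens the convergence statement of Hjort and Ongaro to total variation, under the same hypothesis, and finds the leading term of the error for every $Q_0$ with $\mathrm EL<\infty$. It also shows that $\theta_m$ escapes to infinity when $\mathrm EL=\infty$. Section 3 proves the characterisation of the Cauchy law that is needed to decide when the leading term vanishes. Section 4 gives necessary and sufficient conditions for higher order expansions, and bounds uniform in $a$ under a second moment condition.

Several of our tools are classical. Comparing convolution powers one factor at a time is the Lindeberg method, used in operator form for total variation by Le Cam (1960). The expansion (2.12) is due to Bergström (1951). Obtaining smoothness from jumps in linearly independent directions is the idea behind Sato's criterion for absolute continuity (Sato, 1999, Section 27).

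## 2. The Error of the Symmetric Approximation

Write $\mathcal L(X)$ for the law of $X$ and $\|\cdot\|$ for the total variation norm, and let

$$D_m=\tfrac12\|\mathcal L(\theta_m)-\mathcal L(\theta)\|=\sup_B|\Pr\{\theta_m\in B\}-\Pr\{\theta\in B\}|.$$

Throughout, $G_t$ is a $\mathrm{Gam}(t,1)$ variable independent of everything else. Put $V=(Y,1)$ and $Z_u=\log(1-iu\cdot V)$ for $u\in\mathbb R^{d+1}$, with the principal logarithm, so that $\operatorname{Re}Z_u\ge0$ and $|\operatorname{Im}Z_u|\le\pi/2$. We use the following part of Theorem 1 of Hjort and Ongaro (2005), applied to the linear forms in $g$. If $\mathrm EL<\infty$, then $\theta$ is a.s. finite and

$$\mathrm E\exp\{iG_a\,u\cdot(\theta,1)\}=\exp(-a\mathrm EZ_u).\tag{2.1}$$

The rate will be expressed through

$$r_m=m\,\mathrm E\big(e^{-aL/m}-1+aL/m\big).\tag{2.2}$$

The function $e^{-x}-1+x$ is comparable to $\min(x,x^2)$ on $[0,\infty)$, and its ratio to $x^2$ is decreasing. Hence $\mathrm EL<\infty$ implies $r_m\to0$ and $mr_m\to\frac12a^2\mathrm EL^2\in[0,\infty]$. We call $Y$ *Cauchy* if every linear form $w\cdot Y$ is constant or has a Cauchy law with some location and scale.

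**THEOREM 1.** *Fix $a>0$ and a law $Q_0$ on $\mathbb R^d$.*

(a) *If $\mathrm EL<\infty$, there is a constant $C=C(a,Q_0)$ with $D_m\le r_m+C/m$ for all $m$. In particular $D_m\to0$.*

(b) *If $\mathrm EL<\infty$ and $\mathrm EL^2=\infty$, then $D_m/r_m\to1$.*

(c) *If $\mathrm EL^2<\infty$, then $m\{\mathcal L(\theta_m)-\mathcal L(\theta)\}$ converges in total variation norm to the finite signed measure $\lambda$ determined by*

$$\int\frac{\lambda(\mathrm dx)}{\{1-iu\cdot(x,1)\}^{a}}=\tfrac12a^2\{\mathrm EZ_u^2-(\mathrm EZ_u)^2\}\exp(-a\mathrm EZ_u),\qquad u\in\mathbb R^{d+1}.\tag{2.3}$$

*Thus $mD_m\to\frac12\|\lambda\|$. This limit is zero if and only if $Y$ is Cauchy, and then $D_m=0$ for every $m$.*

(d) *If $\mathrm EL=\infty$, then $|\theta_m|\to\infty$ in probability.*

*Proof.* Assume $\mathrm EL<\infty$ until the last step. Put $\varepsilon=a/m$. We may take $m\ge\max(a,2)$, enlarging the constant in (a) to cover smaller $m$.

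*Step 1: convolution powers.* Let $W$ be the linear span of the support of $V$, and let $n=\dim W$. Products of measures on $W$ denote convolutions, and integrals of measure-valued functions are taken setwise.

Let $\gamma_{t,v}$ and $\nu_t$ be the laws of $G_tv$ and $G_tV$. Let $\mu_t$ be the law with characteristic function $\exp(-t\mathrm EZ_u)$, which exists by (2.1). The characteristic function of $\nu_t$ is $\mathrm Ee^{-tZ_u}$, so $\nu_{t/k}^k\to\mu_t$ weakly as $k\to\infty$. We abbreviate

$$\nu=\nu_\varepsilon,\qquad\mu=\mu_\varepsilon,\qquad\kappa=\nu-\mu.$$

Let $J$ send a law $\mathcal L(X)$ on $\mathbb R^d$ to the law of $G_a(X,1)$, and extend $J$ linearly to finite signed measures. It is a contraction, and it is undone by the image map of $(r,s)\mapsto r/s$, which is also a contraction. So $J$ is an isometry and has closed range. Writing the $\beta_j$ as gamma variables divided by their sum, which is independent of the ratios, we get $J\mathcal L(\theta_m)=\nu^m$. Also $J\mathcal L(\theta)=\mu^m$ by (2.1). Therefore $2D_m=\|\nu^m-\mu^m\|$.

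*Step 2: smoothing.* For $h\in W$ put $\Delta_h\rho=\delta_h\rho-\rho$. We claim that there are $p\in(0,1]$ and $C_0$, depending only on $Q_0$, such that for all $t>0$ and $k\ge1$ the law $\nu_t^k$ is a sum $\rho+\rho'$ of positive measures with

$$\|\rho'\|\le ne^{-pk/8},\qquad\|\Delta_h\rho\|\le C_0\Big(\frac{|h|}{\sqrt{b\vee1}}\Big)^{b\wedge1},\qquad b=\tfrac12pkt.\tag{2.4}$$

Choose a basis of $W$ from the support of $V$, and surround its members by disjoint closed balls $U_1,\dots,U_n$ in $W$. If the balls are small enough, every selection $v_i\in U_i$ is a basis in which the coordinates of $h$ are at most $C|h|$ in modulus. Let $p=\min_i\Pr\{V\in U_i\}$.

Represent $\nu_t^k$ as the law of $\sum_{j\le k}G_{t,j}V_j$, with all variables independent. Let $N_i$ count the $V_j$ in $U_i$. By Chernoff's bound, the event that every $N_i\ge pk/2$ fails with probability at most $ne^{-pk/8}$. Let $\rho$ be the part of the law that comes from this event.

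Condition on all the $V_j$, on the gamma weights of those outside the balls, and on the relative weights within each ball. The sum then has the form $v_0+\sum_iT_iv_i$. Here $v_0,\dots,v_n$ are fixed, $v_i\in U_i$ for $i\ge1$ by convexity, and the $T_i$ are independent $\mathrm{Gam}(tN_i,1)$ variables, with $tN_i\ge b$. Translation by $h$ shifts each $T_i$ by at most $C|h|$.

The norm $\|\mathcal L(G_b+c)-\mathcal L(G_b)\|$ is nonincreasing in $b$. For $b\le1$ the gamma density is decreasing, and the norm equals $2\Pr\{G_b\le|c|\}\le3|c|^b$. For $b\ge1$ it is at most $2|c|$ times the maximum of the density, hence at most $3|c|/\sqrt b$. Adding the $n$ contributions proves (2.4).

The same estimate holds for $\mu_t^k$, with $\rho'=0$. Indeed, apply (2.4) to $\nu_{kt/l}^{\,l}$, let $l\to\infty$, and use lower semicontinuity of the norm under weak convergence.

For $0<\eta\le1$, let $\mathcal H_\eta$ be the space of finite signed measures on $W$ for which

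$$\|\rho\|_\eta=\|\rho\|+\sup_{h\ne0}|h|^{-\eta}\|\Delta_h\rho\|$$

is finite. Convolution with a probability measure does not increase this norm. Put $\eta_0=\min(1,pa/8)$. By (2.4), $\|\mu_t\|_{\eta_0}\le C$ for $t\ge a/4$. If $j+k\ge m/2$, then one of $j,k$ is at least $m/4$, and so

$$\nu^j\mu^k=\rho+\rho',\qquad\|\rho\|_{\eta_0}\le C,\qquad\|\rho'\|\le ne^{-pm/32}.\tag{2.5}$$

*Step 3: generators.* We have $\|\Delta_h\Delta_{h'}\rho\|\le2\|\Delta_h\rho\|^{1/2}\|\Delta_{h'}\rho\|^{1/2}$, and consequently

$$\|\Delta_h\rho\|_{\eta/2}\le C\min(1,|h|)^{\eta/2}\|\rho\|_\eta.\tag{2.6}$$

For $v=(y,1)\in W$ write $\ell=\log(1+|y|)$, so that $|v|\le e^\ell$. Define $A_v$ by the integral below. Splitting it at $e^{-\ell}$ and $1$, and using (2.6), gives

$$A_v\rho=\int_0^\infty\Delta_{sv}\rho\;\frac{e^{-s}}s\,\mathrm ds,\qquad\|A_v\rho\|_{\eta/2}\le C_\eta(1+\ell)\|\rho\|_\eta.\tag{2.7}$$

The operator $A_v$ multiplies Fourier transforms by $-\log(1-iu\cdot v)$. When $\mathrm EL^j<\infty$ put $M_j\rho=\mathrm EA_V^j\rho$, and write $A=M_1$. These operators commute with each other and with convolutions. For $\rho\in\mathcal H_\eta$ and $k\ge1$,

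$$\gamma_{\varepsilon,v}\rho=\sum_{j=0}^{k-1}\frac{\varepsilon^j}{j!}A_v^j\rho+\int_0^\varepsilon\frac{(\varepsilon-s)^{k-1}}{(k-1)!}\,\gamma_{s,v}A_v^k\rho\,\mathrm ds,\tag{2.8}$$

since on the Fourier side this is Taylor's formula for an exponential. The same identity holds with $\mu_s$ and $A$ in place of $\gamma_{s,v}$ and $A_v$.

We say that a sequence of operators is $O(c_m)$, or $o(c_m)$, if for each $\eta$ there is an $\eta'>0$ such that their norms from $\mathcal H_\eta$ to $\mathcal H_{\eta'}$ have this order. Such orders multiply under composition. Measures act by convolution, and $I$ is the identity. For example, $\mu=I+\varepsilon A+O(\varepsilon^2)$.

Using (2.8) at orders $k$ and $k+1$, the remainder in $\gamma_{\varepsilon,v}$ after the term of degree $k$ has operator norm at most $C\varepsilon^k(1+\ell)^k\min\{1,\varepsilon(1+\ell)\}$. Dominated convergence therefore gives, for $k\ge2$,

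$$\kappa=\sum_{j=2}^k\frac{\varepsilon^j}{j!}(M_j-A^j)+o(\varepsilon^k)\qquad\text{if }\mathrm EL^k<\infty.\tag{2.9}$$

*Step 4: one factor, without a second logarithmic moment.* The form of the gamma density gives

$$(\gamma_{\varepsilon,v}-I-\varepsilon A_v)\rho=\varepsilon\int_0^\infty\Delta_{sv}\rho\;\varphi(s)\frac{\mathrm ds}s,\qquad\varphi(s)=\Big\{\frac{s^\varepsilon}{\Gamma(1+\varepsilon)}-1\Big\}e^{-s}.$$

For $s\ge1$ we have $|\varphi(s)|\le C\varepsilon se^{-s}$. For $s\le1$ we have

$$|\varphi(s)|\le C\varepsilon(1+|\log s|),\qquad|\varphi(s)+1-s^\varepsilon|\le C\varepsilon.$$

By (2.6), the ranges $s\ge1$ and $s\le e^{-\ell}$ contribute at most $C\varepsilon^2(1+\ell)\|\rho\|_\eta$ in the norm of $\mathcal H_{\eta/2}$. The same bound covers the error of replacing $\varphi(s)$ by $s^\varepsilon-1$ on $(e^{-\ell},1)$. With $s=e^{-z}$, what remains is

$$\varepsilon\int_0^\ell(1-e^{-\varepsilon z})(\rho-\delta_{e^{-z}v}\,\rho)\,\mathrm dz.$$

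Now average over $v$ and subtract the expansion of $\mu$. This yields

$$\kappa=\frac{r_m}mI-\pi_m+O(\varepsilon^2),\qquad\pi_m=\varepsilon\,\mathrm E\int_0^L(1-e^{-\varepsilon z})\,\delta_{e^{-z}V}\,\mathrm dz.\tag{2.10}$$

The measure $\pi_m$ is positive and has mass $r_m/m$.

*Step 5: parts (a) and (b).* By telescoping, $\nu^m-\mu^m=m\kappa\sigma_m$, where $\sigma_m=m^{-1}\sum_{j=1}^m\nu^{m-j}\mu^{j-1}$ is a probability measure. Decompose $\sigma_m$ by (2.5). Apply (2.10) to the smooth part, and bound the other part by its exponentially small mass. We obtain

$$\|\nu^m-\mu^m-r_m\sigma_m+m\pi_m\sigma_m\|\le C/m.\tag{2.11}$$

Both $r_m\sigma_m$ and $m\pi_m\sigma_m$ have mass $r_m$, so (a) follows.

Let $B_x$ be the centred ball of radius $x\ge1$ in $W$. Since $|V|\ge e^L/2$, the point $e^{-z}V$ can lie in $B_x$ only if $z\ge L-\log(2x)$. Hence $\pi_m(B_x)\le\varepsilon^2\log(2x)\,\mathrm EL$. Moreover,

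$$(\pi_m\sigma_m)(B_x)\le\pi_m(B_{2x})+\|\pi_m\|\,\sigma_m(B_x^c).$$

Evaluating (2.11) on $B_x$ gives

$$D_m\ge(\nu^m-\mu^m)(B_x)\ge r_m\{1-2\sigma_m(B_x^c)\}-C_x/m.$$

The characteristic function of $\sigma_m$ differs from $1$ by at most $a\mathrm E|Z_u|$, which tends to zero as $u\to0$. So the sequence $\sigma_m$ is tight. If $\mathrm EL^2=\infty$, then $mr_m\to\infty$. Letting first $m$ and then $x$ tend to infinity gives $\liminf D_m/r_m\ge1$. Together with (a) this proves (b).

*Step 6: part (c).* Repeated telescoping gives, by induction on $K<m$,

$$\nu^m=\sum_{j=0}^K\binom mj\kappa^j\mu^{m-j}+\kappa^{K+1}\sum_{j=K+1}^m\binom{j-1}K\nu^{m-j}\mu^{j-K-1}.\tag{2.12}$$

If $\mathrm EL^2<\infty$, then $\kappa=O(\varepsilon^2)$ by (2.9). The coefficients in the last sum add up to $\binom m{K+1}$. By (2.5), for fixed $K$ the last term therefore has total variation norm $O(m^{-K-1})$.

Next expand $t\mapsto\mu_t$ backwards from $t=a$, as in (2.8). The remainder is an integral of $A^{K+1}\mu_t$ over $a-j\varepsilon\le t\le a$, where $\|\mu_t\|_{\eta_0}$ is bounded. Thus, for fixed $j$ and $K$ and some $\eta'>0$,

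$$\Big\|\mu^{m-j}-\sum_{l=0}^K\frac{(-j\varepsilon)^l}{l!}A^l\mu_a\Big\|_{\eta'}=O(\varepsilon^{K+1}).\tag{2.13}$$

Taking $K=1$ in (2.12), and using (2.9) and (2.13), we find that in total variation norm

$$m(\nu^m-\mu^m)\to\tfrac12a^2(M_2-A^2)\mu_a.$$

Since $J$ is an isometry with closed range, the limit is $J\lambda$ for a unique $\lambda$, and $m\{\mathcal L(\theta_m)-\mathcal L(\theta)\}\to\lambda$. The two sides of (2.3) are the Fourier transforms of $J\lambda$ and of this limit, so (2.3) holds and determines $\lambda$.

If $\lambda=0$, then $\mathrm EZ_u^2=(\mathrm EZ_u)^2$ for all $u$. Proposition 1 of Section 3, applied to each $w\cdot Y$, shows that $Y$ is Cauchy. Conversely, if $Y$ is Cauchy, then given the weights $w\cdot\theta_m$ has the law of $w\cdot Y$. Hence $\mathcal L(\theta_m)=Q_0$ for every $m$. By (a) also $\mathcal L(\theta)=Q_0$, as in Yamato (1984), and so $D_m=0$ and $\lambda=0$.

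*Step 7: part (d).* Some coordinate $Y'$ of $Y$ has $\mathrm E\log(1+|Y'|)=\infty$. Let $\theta_m'$ be the corresponding coordinate of $\theta_m$. For $t\ne0$ put $X=\frac12\log(1+t^2Y'^2)$. Then

$$|\mathrm E\exp(itG_a\theta_m')|\le(\mathrm Ee^{-\varepsilon X})^m\le\exp\{-m\mathrm E(1-e^{-\varepsilon X})\}\to0$$

by Fatou's lemma. Integrating $t$ against the standard normal density gives $\mathrm E\exp\{-\frac12(G_a\theta'_m)^2\}\to0$, which proves (d). □

*Remarks.*

(1) For every non-Cauchy $Y$ with $\mathrm EL<\infty$, the theorem shows that $D_m$ has the exact order $\mathrm E\min(L,L^2/m)$. The rate $O(1/m)$ holds if and only if $\mathrm EL^2<\infty$. The rate $o(1/m)$ holds only when the approximation is exact.

(2) Suppose that $\Pr\{L>x\}\sim x^{-\alpha}$ as $x\to\infty$. Integration by parts in (2.2) gives

$$D_m\sim\frac{\Gamma(2-\alpha)}{\alpha-1}\,a^\alpha m^{1-\alpha}\quad(1<\alpha<2),\qquad D_m\sim\frac{a^2\log m}m\quad(\alpha=2).$$

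(3) For $d=1$ the Kolmogorov distance has the same order as $D_m$. In case (c) this follows from the convergence to $\lambda$. In case (b), the lower bound of Step 5 tests the laws of $\theta_m$ and $\theta$ against $y\mapsto\Pr\{G_a|(y,1)|\le x\}$, which is a mixture of indicators of centred intervals, with total weight at most one.

(4) If $Y$ is Bernoulli with parameter $q\in(0,1)$, formula (2.3) shows that $\lambda$ has density $\frac12q(1-q)\,\partial^2f_q/\partial q^2$, where $f_q$ is the $\mathrm{Beta}(aq,a(1-q))$ density.

(5) Upper bounds on $D_m$ pass to every measurable function of $\theta$, such as a random variance or correlation. They also pass to the posterior. By formula (5.2) of Hjort and Ongaro (2005), the posterior random mean has the law of $B\theta+(1-B)\theta^*$, where $B$ is a beta variable, $\theta^*$ is a Dirichlet average of the observed values of $g$, and the three variables are independent. Using $\theta_m$ in place of $\theta$ there causes an error of at most $D_m$, for any data set.

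## 3. Characterisation of the Cauchy Case

The factor in braces in (2.3) is a variance without complex conjugation, so it can vanish for nonconstant $Y$. Here we determine when it does.

Lijoi and Regazzini (2004) and Letac and Piccioni (2018) characterise the Cauchy law through equalities among the base law and the laws of its Dirichlet means. The condition below may be seen as an infinitesimal version of such an equality. We first find the behaviour of a transform at the origin and then prove uniqueness, a plan familiar from the smoothing transformation (Durrett and Liggett, 1983).

**PROPOSITION 1.** *Let $Y$ be real with $\mathrm E\log^2(1+|Y|)<\infty$, and put $\psi(u)=\mathrm E\log(1-iuY)$. Then*

$$\mathrm E\log^2(1-iuY)=\psi(u)^2\qquad\text{for all }u>0\tag{3.1}$$

*if and only if $Y$ is constant or has a Cauchy law.*

*Proof.* Let $Y$ be Cauchy with location $x_0$ and scale $s_0\ge0$, and put $c=s_0-ix_0$. For $t\ge0$ the function $y\mapsto(1-iuy)^{-t}$ is bounded and analytic in the upper half-plane. Poisson's formula gives $\mathrm E(1-iuY)^{-t}=(1+cu)^{-t}$. Differentiating at $t=0$ yields $\psi(u)=\log(1+cu)$ and (3.1).

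Now assume (3.1). We first show that $\mathrm E|Y|^q<\infty$ for every $q\in(0,1)$. Put

$$\Phi(t)=\operatorname{Re}\log^2(1-it)=\tfrac14\log^2(1+t^2)-\arctan^2t,\qquad\Psi(x)=x\int_x^\infty\frac{\Phi(t)}{t^2}\,\mathrm dt.$$

The function $\frac12\log(1+t^2)-\arctan t$ vanishes at $0$ and has derivative $(t-1)/(1+t^2)$. Hence $\Phi$ changes sign exactly once on $(0,\infty)$, from negative to positive. Rotating the contour gives

$$\int_0^\infty\frac{\log^2(1-it)}{t^2}\,\mathrm dt=-i\int_0^\infty\frac{\log^2(1+t)}{t^2}\,\mathrm dt,$$

so that $\int_0^\infty\Phi(t)t^{-2}\,\mathrm dt=0$. It follows that $\Psi>0$ on $(0,\infty)$, with $\Psi(x)\sim x^2$ at zero and $\Psi(x)\sim\log^2x$ at infinity. Thus $\Psi(x)\ge\frac12c_0\log(1+x^2)$ for some $c_0>0$.

Let $T(u)=\operatorname{Re}\psi(u)=\frac12\mathrm E\log(1+u^2Y^2)$. The real part of (3.1) gives $\mathrm E\Phi(vY)\le T(v)^2$. Fubini's theorem applies because of the moment assumption, and

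$$\frac{c_0T(u)}u\le\frac{\mathrm E\Psi(u|Y|)}u=\int_u^\infty\frac{\mathrm E\Phi(vY)}{v^2}\,\mathrm dv\le N(u):=\int_u^\infty\frac{T(v)^2}{v^2}\,\mathrm dv<\infty.$$

Hence $-uN'(u)\le T(u)N(u)/c_0$. Since $T(u)\to0$ as $u\to0$, the function $u^\alpha N(u)$ is nondecreasing near zero for each $\alpha>0$. Therefore $T(u)=O(u^{1-\alpha})$ as $u\to0$. As $\Pr\{|Y|>1/u\}\le2T(u)/\log2$, the claim about moments follows.

Next we turn (3.1) into an equation for $\psi$ alone. For $\operatorname{Re}w\ge0$,

$$\log^2(1+w)=2\int_0^1\frac{b^{-1}\log(1+bw)-\log(1+w)}{1-b}\,\mathrm db.\tag{3.2}$$

Indeed, both sides vanish at $0$ and have derivative $2\log(1+w)/(1+w)$. For every $q\in(0,1)$ the integrand is bounded in modulus by $C_qb^{q-1}|w|^q$. This follows from $|\log(1+w)|\le C_q|w|^q$ when $b\le\frac12$, and by differentiating the numerator in $b$ when $b\ge\frac12$. We may thus take expectations with $w=-iuY$, and (3.1) becomes

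$$\psi(u)^2=2\int_0^1\frac{b^{-1}\psi(bu)-\psi(u)}{1-b}\,\mathrm db.\tag{3.3}$$

The function $\psi$ is analytic for $\operatorname{Re}u>0$. In the sector $|\arg u|\le\pi/4$ it satisfies $|\psi(u)|\le C_q|u|^q$ for every $q\in(0,1)$. Consequently the Mellin transform

$$F_j(z)=\int_0^\infty\psi(u)^ju^{-1-z}\,\mathrm du,\qquad j=1,2,$$

is analytic for $0<\operatorname{Re}z<j$. Rotating the ray of integration through $\pm\pi/4$ shows that it is $O(e^{-\pi|\operatorname{Im}z|/4})$, uniformly on closed substrips. The bound on the integrand of (3.2), with $q$ on either side of $\operatorname{Re}z$, allows us to transform (3.3). For $0<\operatorname{Re}z<1$ we get

$$F_2(z)=2\chi(z)F_1(z),\qquad\chi(z)=\int_0^1\frac{b^{z-1}-1}{1-b}\,\mathrm db=\sum_{k\ge0}\Big(\frac1{k+z}-\frac1{k+1}\Big).$$

We have $\operatorname{Im}\chi(z)=-\operatorname{Im}z\sum_k|k+z|^{-2}$, and $\chi'<0$ on $(0,\infty)$. So the only zero of $\chi$ in the right half-plane is a simple one at $z=1$. The same formula shows that $|\chi|$ is bounded away from zero for $\frac12\le\operatorname{Re}z\le\frac32$ and $|\operatorname{Im}z|\ge1$. Apply Mellin inversion on the line $\operatorname{Re}z=\frac12$ and move it to $\operatorname{Re}z=\frac32$. This gives

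$$\psi(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{F_2(z)}{2\chi(z)}u^z\,\mathrm dz=cu+O(u^{3/2})$$

for some complex $c$. Since $\operatorname{Re}\psi\ge0$, we have $\operatorname{Re}c\ge0$.

It remains to prove uniqueness. By (3.2), the function $\psi_0(u)=\log(1+cu)$ also solves (3.3), and $\operatorname{Re}\psi_0\ge0$. The function $f(u)=\{\psi(u)-\psi_0(u)\}/u$ extends continuously to $[0,\infty)$ with $f(0)=0$, and

$$\{\psi(u)+\psi_0(u)\}f(u)=2\int_0^1\frac{f(bu)-f(u)}{1-b}\,\mathrm db.$$

If $f$ is not identically zero, there is a $u_0>0$ with $|f(u_0)|=\max_{u\le u_0}|f(u)|>0$. Put $u=u_0$, multiply by $\overline{f(u_0)}$ and take real parts. The left side is nonnegative. On the right the integrand is nonpositive, and it is strictly negative for small $b$. This contradiction shows that $\psi=\psi_0$.

Finally, $\mathrm E(1-iuY)^{-1}=1-u\psi'(u)=(1+cu)^{-1}$. The Stieltjes transform of $Y$ thus agrees, on half of the imaginary axis, with that of the Cauchy law with location $-\operatorname{Im}c$ and scale $\operatorname{Re}c$. By analytic continuation and Stieltjes inversion the two laws coincide. □

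## 4. Higher Order Expansions and Other Developments

### 4.1. EXPANSIONS OF ANY ORDER

Each further term in the expansion of $\mathcal L(\theta_m)$ requires exactly one more logarithmic moment.

**PROPOSITION 2.** *Fix $a>0$, assume $\mathrm EL<\infty$, and let $K\ge1$ be an integer. The following are equivalent.*

(1) *$\mathrm EL^{K+1}<\infty$.*

(2) *There are finite signed measures $\lambda_1,\dots,\lambda_K$ such that*

$$\Big\|\mathcal L(\theta_m)-\mathcal L(\theta)-\sum_{j=1}^Km^{-j}\lambda_j\Big\|=o(m^{-K}).$$

(3) *Statement (2) holds with $O(m^{-K})$ in place of $o(m^{-K})$.*

*Proof.* Assume (1). The last term of (2.12) is $O(m^{-K-1})$. Each of the other terms can be written

$$m^{-j}\binom mj\,(m\kappa)^j\,\mu^{m-j}.$$

The numerical factor is a polynomial in $1/m$. By (2.9), $m\kappa$ is a polynomial in $1/m$ with operator coefficients, up to $o(m^{-K})$. The last factor is expanded in (2.13). Multiplying out gives $\nu^m=\mu_a+\sum_{j=1}^Km^{-j}\Lambda_j+o(m^{-K})$ in total variation norm. By induction on $j$, each $\Lambda_j$ is a norm limit of elements in the range of $J$, so $\Lambda_j=J\lambda_j$. This proves (2), which clearly implies (3).

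Assume (3). Let $Y'$ be any coordinate of $Y$, and put $Z=\log(1-iY')$. Integrate the expansion against $(1-ix')^{-a}$, where $x'$ is the same coordinate. With $\varepsilon=a/m$, this shows that

$$\exp(m\log\mathrm Ee^{-\varepsilon Z}+a\mathrm EZ)$$

is a polynomial in $1/m$ with constant term $1$, up to $O(m^{-K})$. The exponent tends to zero, so we may take logarithms. It follows that $\mathrm Ee^{-\varepsilon Z}$ is a polynomial in $\varepsilon$ up to $O(\varepsilon^{K+1})$, along the sequence $\varepsilon=a/m$.

Suppose that $\mathrm E|Z|^k<\infty$ for some $1\le k\le K$, as is true for $k=1$. The Taylor remainder of $\mathrm Ee^{-\varepsilon Z}$ after degree $k$ is $o(\varepsilon^k)$ by dominated convergence. It is also a polynomial up to $O(\varepsilon^{k+1})$, so it is $O(\varepsilon^{k+1})$. In other words,

$$\mathrm E\int_0^1(1-s)^kZ^{k+1}e^{-s\varepsilon Z}\,\mathrm ds=O(1).$$

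Recall that $\operatorname{Re}Z\ge0$ and $|\operatorname{Im}Z|\le\pi/2$. For $|Z|$ above a fixed level and $\varepsilon$ small, the integrand has argument in $[-\pi/3,\pi/3]$, so its real part is at least half its modulus. Below that level it is bounded. Fatou's lemma gives $\mathrm E|Z|^{k+1}<\infty$. By induction $\mathrm E|Z|^{K+1}<\infty$ for every coordinate, which is (1). □

In particular, Richardson extrapolation applies to all events at once. If $\mathrm EL^3<\infty$, then

$$\sup_B\big|2\Pr\{\theta_{2m}\in B\}-\Pr\{\theta_m\in B\}-\Pr\{\theta\in B\}\big|=O(m^{-2}).$$

### 4.2. LARGE STRENGTH PARAMETERS

The constants above depend on $a$. Under a second moment condition we can find the order of this dependence.

**PROPOSITION 3.** *Suppose that $\mathrm E|Y|^2<\infty$ and that $Y$ is not a.s. constant. There are positive constants $c$ and $C$, depending only on $Q_0$, such that*

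$$c\,\frac am\le D_m\le C\,\frac am\qquad\text{whenever }1\le a\le m.$$

*Proof.* Let $p$ be as in (2.4). For $1\le a\le16/p$, the proof of Theorem 1(a) works with the exponent $p/8$ in place of $\eta_0$, and with constants uniform in $a$. Since $r_m\le a^2\mathrm EL^2/(2m)$, the upper bound follows in this range.

Let $a>16/p$, so that $m>16$. Each product $\nu^{m-j}\mu^{j-1}$ contains two disjoint blocks of at least $m/8$ equal factors. For each block, (2.4) applies with $b\ge pa/16\ge1$. Up to a measure of mass at most $2ne^{-pm/64}$, the product is therefore a probability measure convolved with $\rho_1\rho_2$, where $\|\Delta_h\rho_i\|\le C|h|/\sqrt a$.

The definition of $A_v$ now gives $\|A_v\rho_i\|\le C|v|/\sqrt a$. Also $A_v^2(\rho_1\rho_2)=(A_v\rho_1)(A_v\rho_2)$, and likewise for $A$. Formula (2.8) with $k=2$, used for both $\nu$ and $\mu$, yields $\|\kappa\rho_1\rho_2\|\le C\varepsilon^2\mathrm E|V|^2/a$. By telescoping,

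$$2D_m\le m\big(C\varepsilon^2/a+4ne^{-pm/64}\big)\le C'a/m.$$

An affine map cannot increase $D_m$, so for the lower bound we may take $Y$ real with mean $0$ and variance $1$. Let $Z=\log(1-i\tau Y)$ with $\tau>0$. Then $|Z|\le\tau|Y|$ and $|Z+i\tau Y|\le\frac12\tau^2Y^2$. As $\tau\to0$, these bounds and dominated convergence give

$$\mathrm EZ=O(\tau^2),\qquad\mathrm EZ^2=-\tau^2+o(\tau^2),\qquad\mathrm E\min(|Z|^2,|Z|^3)=o(\tau^2).$$

For $\operatorname{Re}w\ge0$ we have $|e^{-w}-1+w-\frac12w^2|\le\min(|w|^2,|w|^3)$. Hence, uniformly in $0<\varepsilon\le1$,

$$e^{\varepsilon\mathrm EZ}\,\mathrm Ee^{-\varepsilon Z}=1-\tfrac12\varepsilon^2\tau^2\{1+o(1)\}.$$

Choose $t\in(0,1]$ so that this has modulus at most $1-\frac14\varepsilon^2\tau^2$ for all $\tau\le t$, and take $\tau=t/\sqrt a$. Since $\operatorname{Re}Z\le\frac12\tau^2Y^2$, we have $|e^{-a\mathrm EZ}|\ge e^{-t^2/2}$. Comparing the characteristic functions of $\nu^m$ and $\mu^m$ at $(\tau,0)$ gives

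$$2D_m\ge\big|(\mathrm Ee^{-\varepsilon Z})^m-e^{-a\mathrm EZ}\big|\ge e^{-t^2/2}\big(1-e^{-t^2\varepsilon/4}\big)\ge c\,\varepsilon.\qquad\square$$
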